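# Weak Submodularity Implies Fast Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak submodularity guarantees that greedy feature selection works when the objective is known exactly. Near-optimal guarantees from finite samples have needed restricted strong convexity as well. We remove this requirement. Consider regression with sub-Gaussian data of arbitrary covariance, whose population objective has submodularity ratio $\gamma$. We give a polynomial-time algorithm that approaches the factor $1-e^{-\gamma}$ from $\tilde O(k\log p/\gamma)$ samples. With more steps it attains excess risk $\tilde O(\sigma^2k\log p/(\gamma n))$. Forward Stepwise Regression does not have this guarantee: we show that its worst-case sample complexity is quadratic in $k$, up to logarithms. As an application, we learn attractive Gaussian graphical models in polynomial time from a nearly optimal number of samples.

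## 1 Introduction

Feature selection asks for a few variables, out of many, that predict a response well. For a random pair $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$, let

$$R(S)=\min_{\operatorname{supp}(\beta)\subseteq S}\mathbb E\,(y-\langle \mathbf x,\beta\rangle)^2,\qquad f(S)=R(\emptyset)-R(S). \tag{1}$$

The goal is to maximize $f$ over sets of size $k$, given $n$ independent samples. For sub-Gaussian data, exhaustive search succeeds with $n$ of order $k\log p$, whatever the covariance.

Das and Kempe [5] showed that, when $f$ is known, Forward Stepwise Regression is a $(1-e^{-\gamma})$-approximation, where $\gamma$ is the submodularity ratio. Elenberg, Khanna, Dimakis and Negahban [7] proved that restricted strong convexity (RSC) and smoothness bound $\gamma$ from below for general objectives. They proposed weak submodularity as the sharper tool, since $\gamma$ can be a constant even when features are almost collinear. Their statistical guarantees nevertheless return to RSC.

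There is a reason for this. A sample of size $O(k\log p)$ inherits RSC from the population, but weak submodularity is more fragile. It only promises a feature whose partial correlation with $y$ is about $k^{-1/2}$. Detecting one takes about $k\log p$ samples, and this must be done $k$ times, at sets that depend on the data. Sample splitting and union bounds both cost $k^2\log p$ samples.

We show that this quadratic cost is real for Forward Stepwise Regression, and that a small change to the algorithm removes it. Our bounds are as follows.

- An algorithm that we call *Cascade Selection* approaches the factor $1-e^{-\gamma}$ with $\tilde O(k\log p/\gamma)$ samples. Its statistical error is $\tilde O(\sigma^2k\log p/(\gamma n))$, where $\sigma^2$ is the risk of the best $k$-subset. No eigenvalue condition or sparse model is assumed (Theorem 1).
- Forward Stepwise Regression can miss almost all of the optimal value with $k^{2-o(1)}$ samples, on Gaussian data with constant $\gamma$ (Theorem 3).
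- Attractive Gaussian graphical models with edge strength $\kappa$ can be learned in polynomial time from $\tilde O(\kappa^{-2}\log p)$ samples (Theorem 4).

The algorithm splits the data into about $\log k$ batches and gives later batches a growing handicap. At each step, the batch with the best handicapped score chooses the feature. A batch can be overfit only in proportion to the number of steps it wins, and a later batch wins only when some batch is in error. The number of wins therefore decays geometrically. The last batch never wins, so it stays independent of the path and certifies it.

**Related Work.** Fast rates for the Lasso [3] and for Orthogonal Matching Pursuit [19] assume restricted or sparse eigenvalue bounds. Analyses of greedy paths on random designs treat independent or weakly correlated features [8, 10]. The dependence of sparse optimization on the restricted condition number is studied in [1, 14]. Preconditioning handles some structured ill-conditioned designs [12]. Horel and Singer [9] analyze greedy maximization under worst-case evaluation error, which has to be of relative order $1/k$.

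The closest work is by Kelner, Koehler, Meka and Moitra [11]. They used population submodularity to analyze forward selection in Gaussian graphical models without condition number bounds. For attractive models of degree $d$, their efficient algorithm uses $O(d\log(1/\kappa)\,\kappa^{-2}\log p)$ samples, while their exhaustive search uses $O(\kappa^{-2}\log p)$. Theorem 4 keeps their select-then-prune plan and reduces the gap to a power of its logarithm.

Our counting step is the description-length argument behind holdout reuse [6] and the Ladder [4]. General methods for $r$ adaptive queries pay a factor $\sqrt r$ in sample size [2], and efficient general methods cannot avoid it under cryptographic assumptions [16]. We pay only a polylogarithmic factor because estimation errors along a chain of nested models behave like independent events. To our knowledge, the cascade and its use of this property are new.

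## 2 Preliminaries

Let $[p]=\{1,\dots,p\}$ with $p\ge2$. For a monotone set function $f$, write $g(S,j)=f(S\cup\{j\})-f(S)$. The letters $c,c',C_0,C'$ denote positive absolute constants. The norms $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the operator and nuclear norms.

**Definition 1 (Submodularity Ratio [5]).** The ratio $\gamma_{U,k}$ is the largest $\gamma\in[0,1]$ such that

$$\sum_{j\in S}g(L,j)\ \ge\ \gamma\,[f(L\cup S)-f(L)]$$

for all $L\subseteq U$ and all $S$ disjoint from $L$ with $|S|\le k$.

Unless stated otherwise, this ratio refers to the population objective.

### 2.1 Sampling Models

Let $r\le p$ be the number of features to be selected. We treat three models.

- **(G) Gaussian regression.** The vector $(\mathbf x,y)$ is centered Gaussian with any covariance, and $f$ is given by (1).
- **(S) Sub-Gaussian regression.** Again $f$ is given by (1). Call $u$ a *sparse form* if it is a linear combination of $y$ and at most $r$ features. We assume $\|u\|_{\psi_2}\le\Gamma(\mathbb Eu^2)^{1/2}$ for all sparse forms, where $\Gamma\ge1$.
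- **(B) Bounded set functions.** Each sample is a random monotone function $F:2^{[p]}\to[0,1]$ with $F(\emptyset)=0$, which we can evaluate. The objective is $f=\mathbb EF$. The function $F$ itself need not be weakly submodular.

Each model has a noise scale $\nu$ and a logarithmic overhead $\Lambda$:

| Model | $\nu(S)$ | $\Lambda$ |
|---|---|---|
| (G) | $R(S)$ | $\log^3(2r)$ |
| (S) | $\max\{R(S),R(\emptyset)/n^2\}$ | $\Gamma^4\log^7n$ |
| (B) | $1$ | $\log^3(2r)$ |

We assume $n\ge3$, and $R(\emptyset)>0$ in the regression models. Fix an accuracy $\eta\in(0,1/10]$ and a failure probability $\delta\in(0,1)$. For a sufficiently large absolute constant $C$, set

$$K=\lfloor\log_2r\rfloor+2,\qquad \Delta=\frac{\eta}{3K},\qquad \tau^2=\frac{C\Lambda\log(2p/\delta)}{\eta^3\,n}. \tag{2}$$

### 2.2 Support Selection Algorithms

**Forward Stepwise Algorithm.** At each step, add the feature that most reduces the residual sum of squares (RSS) on the full sample.

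**Cascade Selection.** Each of $K$ batches supplies a score $q_\ell(S,j)$.

> **Algorithm 1.** Set $S_0=\emptyset$. For $t=1,\dots,r$:
>
> 1. Choose $(\ell_t,j_t)$ to maximize $q_\ell(S_{t-1},j)-3\Delta\ell$ over $\ell\in[K]$ and $j\notin S_{t-1}$. Break ties lexicographically.
> 2. Set $S_t=S_{t-1}\cup\{j_t\}$.

We use $q_\ell=\log(\hat s_\ell+\tau)$, where $\hat s_\ell(S,j)$ estimates $\sqrt{g(S,j)/\nu(S)}$.

In models (G) and (B), each batch has $N=\lfloor n/K\rfloor$ samples. In (G), $\hat s_\ell^2=1-\mathrm{RSS}(S\cup\{j\})/\mathrm{RSS}(S)$ on batch $\ell$, so $\hat s_\ell$ is the absolute sample partial correlation. It is taken to be zero if $\mathrm{RSS}(S)=0$. In (B), $\hat s_\ell^2$ is the batch average of $F(S\cup\{j\})-F(S)$.

In model (S), we correct for the bias of sample partial correlations. Let $M=\lceil\log_2n\rceil$ and split the data into $KM+1$ blocks of size $N=\lfloor n/(KM+1)\rfloor$. One *pilot* block is shared by all batches and has empirical inner product $\langle\cdot,\cdot\rangle_0$. Each batch has $M$ blocks of its own, with empirical inner products $\langle\cdot,\cdot\rangle_1,\dots,\langle\cdot,\cdot\rangle_M$.

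Let $P$ be the pilot-orthogonal projection onto the span of the features in $S$, and let $\mathcal E$ be a pilot-orthonormal basis of that span. With $0/0=0$, put

$$a=\frac{x_j-Px_j}{\|x_j-Px_j\|_0},\qquad b=\frac{y-Py}{h_S},\qquad h_S=\max\{\|y-Py\|_0,\ \|y\|_0/n\},$$

where $\|\cdot\|_0$ is the pilot norm. Starting from $w_0=b$, compute

$$w_i=w_{i-1}-\sum_{e\in\mathcal E}\langle e,w_{i-1}\rangle_i\,e\quad(1\le i<M),\qquad \hat s_\ell(S,j)=|\langle a,w_{M-1}\rangle_M|. \tag{3}$$

All three versions run in polynomial time. None needs to know $\gamma$.

## 3 Approximation Guarantees

We begin with the main result. Proofs omitted from this section and the next appear in Section 5.

**Theorem 1 (Weak Submodularity Implies Fast Rates).** *In any of the three models, suppose $r\tau^2\le1$. With probability at least $1-\delta$, the output $S_r$ of Algorithm 1 has the following property. For every $k\ge1$ with $\gamma:=\gamma_{S_r,k}\ge k\tau^2$, and every $S^*$ with $|S^*|\le k$,*

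$$f(S_r)\ \ge\ \left(1-e^{-(1-7\eta)\gamma r/k}\right)f(S^*)\;-\;\frac{C\Lambda}{\eta^3}\cdot\frac{\nu(S^*)\,k\log(2p/\delta)}{\gamma\,n}.$$

**Remark 1.** For fixed $\eta$, the hypotheses ask for $n$ of order $\Lambda\,(r+k/\gamma)\log(p/\delta)$. In regression, $\gamma$ is at least the smallest $(r+k)$-sparse eigenvalue of the normalized second-moment matrix [5]. Theorem 1 is thus the usual fast rate, up to $\Lambda$, with that eigenvalue replaced by $\gamma$.

**Remark 2.** Model (B) includes influence maximization with submodular threshold functions. There the expected influence is submodular [15], although the influence in a single simulation need not be.

The proof rests on the following property of an estimator.

**Definition 2 (Chain Accuracy).** A random function $\hat q$ is *$(\Delta,\omega)$-chain accurate* for $q$ on an event $\mathcal G$ if the following holds. For every fixed sequence $j_1,\dots,j_r$ of distinct features, with $S_t=\{j_1,\dots,j_t\}$, and every $A\subseteq[r]$,

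$$\mathbb P\big(\mathcal G,\ \text{and }|\hat q(S_{t-1},j_t)-q(S_{t-1},j_t)|>\Delta\text{ for all }t\in A\big)\le\omega^{|A|}.$$

This definition concerns only fixed chains. The cascade turns it into a guarantee for the adaptive path. Put $\omega=(\delta/2p)^{10/\eta}$.

**Lemma 1.** *Let $q_1,\dots,q_K$ be independent, and let each $q_\ell$ be $(\Delta,\omega)$-chain accurate for $q$ on an event $\mathcal G_\ell$ determined by batch $\ell$. With probability at least $1-\delta/2-\sum_\ell\mathbb P(\mathcal G_\ell^c)$, all but at most $\eta r$ steps of Algorithm 1 satisfy*

$$q(S_{t-1},j_t)\ge\max_j q(S_{t-1},j)-3K\Delta .$$

**Lemma 2.** *Suppose $r\tau^2\le1$. In each model there is a function $s\ge0$ with*

$$(1-\eta)\,g(S,j)\le\nu(S)\,s(S,j)^2\le(1+\eta)\,g(S,j)\qquad(|S|<r) \tag{4}$$

*such that the $q_\ell$ are $(\Delta,\omega)$-chain accurate for $q=\log(s+\tau)$, with $\sum_\ell\mathbb P(\mathcal G_\ell^c)\le\delta/4$. In model (S), this holds conditionally on the pilot block, outside a pilot event of probability at most $\delta/4$.*

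Together these lemmas show that Algorithm 1 makes nearly greedy choices for the population objective. This part does not use weak submodularity.

**Theorem 2 (Cascade Selection Guarantee).** *Suppose $r\tau^2\le1$. With probability at least $1-\delta$, all but at most $\eta r$ steps satisfy*

$$g(S_{t-1},j_t)\ \ge\ (1-5\eta)\max_jg(S_{t-1},j)-\eta\tau^2\nu(S_{t-1}). \tag{5}$$

Next we show that the classical algorithm cannot take the place of Algorithm 1.

**Theorem 3 (Forward Stepwise Lower Bound).** *There is an absolute constant $\gamma_0>0$ with the following property. Fix $\varepsilon\in(0,1/2)$ and an integer $A\ge1$. Let $n=n(k)$ satisfy $k\log k=o(n)$ and $n=o(k^2/\log^2k)$. For all large $k$ there is an instance of model (G) with $p=O(k)$, $\mathbb Ey^2=1$,*

$$\gamma_{[p],p}\ge\gamma_0,\qquad\text{and}\qquad\max_{|S|\le k}f(S)\ge\tfrac12,$$

*on which $Ak$ steps of Forward Stepwise Regression return a set with $f\le\varepsilon$, with probability tending to one.*

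**Remark 3.** The exponent 2 is sharp. By Fact 1 below, all sample partial correlations on sets of size less than $r$ are accurate to $O(\sqrt{r\log p/n})$ with high probability. Forward Stepwise therefore satisfies (5) with $\tau^2$ of order $r\log p/(\eta^2n)$. For $r=k$ and constant $\gamma$, $\eta$ and additive error, $O(k^2\log p)$ samples suffice.

**Remark 4.** These instances have two features with correlation $1-O(k^{-4})$, so RSC bounds say nothing at these sample sizes. Theorem 1 applies to them with $n=O(k\log^4k)$. Moreover, the guarantee of [5] shows that their *sample* objective has submodularity ratio $O(\varepsilon)$ for small $\varepsilon$. Hence even nearly $k^2$ samples need not inherit weak submodularity.

## 4 Statistical Recovery Guarantees

### 4.1 Cascade Selection with the Linear Regression Model

In model (G), let $y=\langle\mathbf x,\beta^*\rangle+\xi$, where $\beta^*$ is $k$-sparse and $\xi$ is independent noise of variance $\sigma^2>0$. Assume $\gamma_{[p],k}\ge\gamma>0$.

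**Corollary 1.** *Take $\eta=1/10$ and $r=\lceil4(k/\gamma)\log(n\,\mathbb Ey^2/\sigma^2)\rceil$, and suppose $r\le\min\{p,\tau^{-2}\}$. Let $\hat\beta$ be the least squares fit on $S_r$ from $n$ further samples. With probability at least $1-\delta$,*

$$\mathbb E\big[\langle\mathbf x,\hat\beta-\beta^*\rangle^2\,\big|\,S_r\big]\le C'\,\frac{\sigma^2k}{\gamma n}\left(\log^3(2r)\log\frac{2p}\delta+\log\frac{n\,\mathbb Ey^2}{\sigma^2}\right).$$

*Proof.* Theorem 1 gives $R(S_r)\le\sigma^2(1+1/n+k\tau^2/\gamma)$. Gaussian least squares on at most $r$ features has expected risk at most $R(S_r)\,(1+\frac r{n-r-1})$. Subtract $\sigma^2$. ∎

Independent features have $\gamma=1$ and already require error of order $\sigma^2k\log(p/k)/n$ in the minimax sense [18]. For constant $\gamma$, the rate is therefore optimal up to logarithms.

### 4.2 Cascade Selection with Gaussian Graphical Models

A model $N(0,\Theta^{-1})$ on $p$ nodes is *attractive* if $\Theta_{ij}\le0$ for all $i\ne j$. Its edges are the pairs with $\Theta_{ij}\ne0$.

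**Theorem 4 (Structure Recovery).** *Consider attractive models of maximum degree $d\ge1$ in which every edge satisfies $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$. Put $r=\lceil18\,d\log(2/\kappa)\rceil$. Given $d$ and $\kappa$, a polynomial-time algorithm recovers the graph with probability at least $1-\delta$ from*

$$n=O\big(\kappa^{-2}\log(p/\delta)\,\log^4 r\big)$$

*samples, with no assumption on the condition number of $\Theta$.*

The efficient bound of [11] has $r$ in place of $\log^4r$. For $\kappa\le1/2$, Fano's inequality applied to graphs with one edge shows that $\Omega(\kappa^{-2}\log p)$ samples are necessary.

## 5 Theorem Proofs

We use two standard facts. Call a sample *$\theta$-isometric* if the empirical second moment of every sparse form is within a factor $1\pm\theta$ of its population value.

**Fact 1** ([17], Sections 2.8 and 4.6). An average of $N$ independent centered variables with $\psi_1$-norm at most $B$ exceeds $uB$ in absolute value with probability at most $2e^{-cN\min(u^2,u)}$. By a net argument and a union bound over supports, for $\theta\le1$, a sample of size $N$ fails to be $\theta$-isometric with probability at most $2p^r\exp(C_0r-cN\theta^2/\Gamma^4)$.

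**Fact 2** (triangular truncation [13]). Let $0=P_1\preceq\dots\preceq P_r$ be orthogonal projections. The map $\mathcal T[v_1,\dots,v_r]=[P_1v_1,\dots,P_rv_r]$ on matrices has norm at most $\lceil\log_2r\rceil$, for both the operator and the nuclear norm. Indeed, splitting the triangle dyadically writes $\mathcal T$ as a sum of that many block-diagonal compressions.

### 5.1 Proof of Lemma 1

Say that batch $\ell$ *wins* step $t$ if $\ell_t=\ell$. Say that it *errs* at step $t$ if $|q_\ell(S_{t-1},j_t)-q(S_{t-1},j_t)|>\Delta$. Let $n_\ell$ be its number of wins and $B_\ell$ its set of errors. All probabilities below refer to events intersected with $\bigcap_\ell\mathcal G_\ell$. Put $x=\delta/(2p)\le1/4$.

*Errors are bounded by wins.* Fix $\ell$ and condition on all other batches. A *record* of size $h$ prescribes the selected feature at $h$ of the steps. Its *replay* uses those features at those steps and runs Algorithm 1 without batch $\ell$ at every other step. Discard records whose replay repeats a feature.

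Each replay is a fixed chain, and there are at most $(rp)^h\le x^{-2h}$ records of size $h$. The true path is the replay of the record of the $n_\ell$ steps won by batch $\ell$.

Let $m=\lfloor\eta h\rfloor+1\ge(1+\eta h)/2$. By chain accuracy, batch $\ell$ errs at $m$ or more steps of a given replay with probability at most $(r\omega)^m\le x^{9m/\eta}$. Therefore

$$\mathbb P(|B_\ell|>\eta n_\ell)\le\sum_{h\ge0}x^{-2h}\,x^{9(1+\eta h)/(2\eta)}\le2x^9 .$$

From now on assume $|B_\ell|\le\eta n_\ell$ for every $\ell$.

*Wins decay geometrically.* Let $N_\ell=n_\ell+\dots+n_K$. If $\ell_t>\ell$, the selection rule gives

$$q_{\ell_t}(S_{t-1},j_t)\ge q_\ell(S_{t-1},j_t)+3\Delta,$$

so batch $\ell$ or batch $\ell_t$ errs at step $t$. Hence

$$N_{\ell+1}\le\sum_{\ell'\ge\ell}|B_{\ell'}|\le\eta N_\ell .$$

It follows that $N_K\le\eta^{K-1}r<1$, so batch $K$ never wins.

*The last batch certifies the path.* The path now equals the one produced without batch $K$, which is independent of that batch. Every pair $(S,j)$ with $|S|<r$ is a step of some chain. So, outside an event of probability $rp\omega$, we have $|q_K-q|\le\Delta$ at $(S_{t-1},j)$ for all $t$ and all $j\notin S_{t-1}$.

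The winner errs in at most $\sum_\ell|B_\ell|\le\eta r$ steps. At any other step, for every $j\notin S_{t-1}$,

$$q(S_{t-1},j_t)\ge q_{\ell_t}(S_{t-1},j_t)-\Delta\ge q_K(S_{t-1},j)-(3K-2)\Delta\ge q(S_{t-1},j)-3K\Delta .$$

The excluded events have total probability at most $2Kx^9+rp\omega\le\delta/2$. ∎

### 5.2 Proof of Lemma 2

Fix a batch, a chain, and a nonempty $A\subseteq[r]$. A subscript $t$ denotes evaluation at $(S_{t-1},j_t)$. Since $\log(\cdot+\tau)$ is $1/\tau$-Lipschitz on $[0,\infty)$, an error at step $t$ implies $|\hat s_t-s_t|>\Delta\tau$.

**Model (B).** Take $s=\sqrt g$ and let $\mathcal G_\ell$ be the sure event. The increments $Y_t=F(S_t)-F(S_{t-1})$ are nonnegative and sum to at most one. By convexity, for all real $\lambda_t$,

$$\mathbb E\exp\Big(\sum_{t\in A}\lambda_tY_t\Big)\le1+\sum_{t\in A}g_t(e^{\lambda_t}-1)\le\exp\Big(\sum_{t\in A}g_t(e^{\lambda_t}-1)\Big).$$

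Fix the direction of each error and put $\sqrt{a_t}=\sqrt{g_t}\pm\Delta\tau$ accordingly. If $g_t=0$ or this value is not positive, the error is impossible. Otherwise take $\lambda_t=\frac12\log(a_t/g_t)$. The inequality $\log u\ge1-1/u$ gives

$$\lambda_ta_t-g_t(e^{\lambda_t}-1)\ge(\sqrt{a_t}-\sqrt{g_t})^2=\Delta^2\tau^2 .$$

Chernoff's bound, summed over directions, gives probability at most $(2e^{-N\Delta^2\tau^2})^{|A|}$. By (2), this is at most $\omega^{|A|}$.

**Model (G).** Take $s=\sqrt{g/R}$, with $0/0=0$. Let $\mathcal G_\ell$ be the event that the batch is $\theta$-isometric for $\theta=\Delta/4$. Fact 1 and $r\tau^2\le1$ give $\sum_\ell\mathbb P(\mathcal G_\ell^c)\le\delta/4$.

If $y$ or $x_{j_t}$ lies in the span of the features in $S_{t-1}$, then $\hat s_t=s_t=0$. Otherwise, let $\tilde y$ and $\tilde x$ be their population residuals, scaled to unit variance. Then

$$\tilde x=\pm s_t\tilde y+\sqrt{1-s_t^2}\;\xi_t,$$

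where $\xi_t$ is standard Gaussian and independent of $y$ and the earlier features. (If $s_t=1$, use an auxiliary Gaussian.)

View these variables as columns in $\mathbb R^N$, and let $P^\perp$ project away from the columns in $S_{t-1}$. The variable $Z_t=\langle P^\perp\tilde y,\xi_t\rangle/\|P^\perp\tilde y\|$ is standard Gaussian given $y$ and all earlier columns. Hence the $Z_t$ are independent. Moreover,

$$\hat s_t=\frac{\big|\pm s_t\|P^\perp\tilde y\|+\sqrt{1-s_t^2}\,Z_t\big|}{\|P^\perp\tilde x\|}.$$

On $\mathcal G_\ell$, both squared norms lie in $[(1-\theta)N,(1+\theta)N]$. For any $\theta\le1/2$, this gives

$$|\hat s_t-s_t|\le2\theta s_t+2|Z_t|/\sqrt N. \tag{6}$$

If $|Z_t|\le\Delta\tau\sqrt N/4$, the right side is at most $\frac\Delta2(s_t+\tau)$, and there is no error. The required probability is thus at most $(2e^{-N\Delta^2\tau^2/32})^{|A|}\le\omega^{|A|}$.

**Model (S).** Put $\theta=\eta/(4K)$. Since $r\le\tau^{-2}\le n$, both $K$ and $M$ are $O(\log n)$. Condition on a $(\theta/2)$-isometric pilot. Let $\mathcal G_\ell$ be the event that all blocks of the batch are $(\theta/2)$-isometric. Fact 1 and $r\tau^2\le1$ give the stated failure probabilities.

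Let $\Pi$ be the population projection onto the span of the features in $S$. Define

$$\rho=\mathbb E[a\,(b-\Pi b)],\qquad s=|\rho|.$$

Then $s^2=g\cdot\mathbb E(a-\Pi a)^2/h_S^2$. Unless $a=0$, in which case $s=g=0$, both $\mathbb E(a-\Pi a)^2$ and $\nu(S)/h_S^2$ lie in $[1-\theta,1+\theta]$. This proves (4).

*Error decomposition.* Work in the span of $y$ and the features of the chain, with the pilot inner product as the Euclidean structure. Represent the population inner product by $\Sigma=I+D$, and that of block $i$ by $\Sigma+E_i$. Then $\|D\|_{\rm op}\le\theta$, and $\|E_i\|_{\rm op}\le\theta$ when block $i$ is isometric. The $E_i$ are independent and centered.

The projections $P_t$ are nested, and the nonzero $a_t$ are orthonormal. Recursion (3) becomes

$$w_{t,i}=(I-P_t(\Sigma+E_i))\,w_{t,i-1}=b_t-P_t(D+E_i)\,w_{t,i-1},$$

and $\hat s_t=|\hat\rho_t|$ with $\hat\rho_t=a_t^\top(\Sigma+E_M)w_{t,M-1}$. Put $\bar\rho_t=a_t^\top\Sigma(I-P_t\Sigma)^{M-1}b_t$.

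The map $I-P_t\Sigma$ fixes $b_t-\Pi_tb_t$. On the range of $P_t$ it equals $-P_tD$, and there $a_t^\top\Sigma=a_t^\top D$. Since $\|\Pi_tb_t\|_0\le2$, we obtain

$$|\bar\rho_t-\rho_t|\le2\theta^M\le\Delta\tau/2 .$$

The same identities, applied while replacing the blocks by their means one at a time, give

$$\hat\rho_t-\bar\rho_t=\sum_{i=1}^M v_{t,i}^\top E_i\,w_{t,i-1},\qquad v_{t,i}=(-P_tD)^{M-i}a_t .$$

Suppose the batch errs throughout $A$. Then there are signs $z_t=\pm1$ for $t\in A$, with $z_t=0$ otherwise, such that

$$\sum_{i=1}^M\operatorname{tr}(E_iW_{i-1}V_i^\top)>|A|\Delta\tau/2. \tag{7}$$

Here $V_i$ has columns $v_{t,i}$ and $W_i$ has columns $z_tw_{t,i}$. Fix these signs.

*Norm bounds.* By Fact 2, both $\mathcal T$ and $I-\mathcal T$ have norm at most $K$. We have $\|V_M\|_{\rm op}\le1$ and $V_{i-1}=-\mathcal T(DV_i)$, so $\|V_i\|_{\rm op}\le4^{-(M-i)}$.

The numbers $h_t$ are nonincreasing and vary by a factor of at most $n$. Split $[r]$ into at most $M+1$ intervals on which they vary by a factor of at most two. Consider such an interval $J$, with first element $t_0$. The columns of $W_0$ indexed by $J$ are obtained by applying $I-\mathcal T$ to the rank-one matrix with columns $z_t(y-P_{t_0}y)/h_t$, $t\in J$. That matrix has nuclear norm at most $2\sqrt{|A\cap J|}$. Summing over intervals gives

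$$\|W_0\|_*\le2K\sqrt{(M+1)|A|}.$$

Also $W_i=W_0-\mathcal T((D+E_i)W_{i-1})$ and $2K\theta\le1/2$. So whenever the first $i-1$ blocks are isometric, $\|W_{i-1}\|_*\le2\|W_0\|_*$, and

$$\|W_{i-1}V_i^\top\|_*\le4^{-(M-i)}\cdot4K\sqrt{(M+1)|A|}. \tag{8}$$

*Concentration.* Given the earlier blocks, $Q=W_{i-1}V_i^\top$ is fixed. By its singular value decomposition, $\operatorname{tr}(E_iQ)$ is an average of $N$ independent centered variables with $\psi_1$-norm at most $C_0\Gamma^2\|Q\|_*$.

If (7) holds, then for some $i$ the $i$-th term exceeds $2^{-(M-i)}|A|\Delta\tau/4$. Put

$$u=\frac{\sqrt{|A|}\,\Delta\tau}{\Gamma^2K\sqrt{M+1}}\le1 .$$

By (8) and Fact 1, this event, intersected with $\mathcal G_\ell$, has probability at most $2\exp(-c\,2^{M-i}Nu^2)$. By (2),

$$Nu^2\ge c'C\,|A|\log(2p/\delta)/\eta .$$

Summing over $i$ and over the signs gives at most $2^{|A|+2}e^{-cNu^2}\le\omega^{|A|}$, when $C$ is large. ∎

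### 5.3 Proofs of Theorems 1 and 2

Since $3K\Delta=\eta$, Lemmas 1 and 2 show that, with probability at least $1-\delta$, all but $\eta r$ steps satisfy

$$s_t+\tau\ge e^{-\eta}(s_{\max}+\tau),\qquad s_{\max}=\max_js(S_{t-1},j).$$

Thus $(1-\eta)s_{\max}\le s_t+\eta\tau$. The inequality $(u+v)^2\le u^2/(1-\eta)+v^2/\eta$ gives

$$s_t^2\ge(1-\eta)^3s_{\max}^2-\eta\tau^2.$$

Combining this with (4) proves (5), and hence Theorem 2.

For Theorem 1, let $d_t=f(S^*)-f(S_t)$. This sequence is nonincreasing, and we may assume $d_r>0$. Definition 1 and monotonicity give $\max_jg(S_{t-1},j)\ge\gamma d_{t-1}/k$. In all three models, $\nu(S_{t-1})\le d_{t-1}+\nu(S^*)$. Since $\tau^2\le\gamma/k$, each step satisfying (5) has

$$d_t\le\big(1-(1-6\eta)\gamma/k\big)\,d_{t-1}+\eta\tau^2\nu(S^*).$$

There are at least $(1-\eta)r$ such steps, and $\eta\le1-6\eta$. Summing the geometric series yields

$$d_r\le e^{-(1-7\eta)\gamma r/k}f(S^*)+k\tau^2\nu(S^*)/\gamma. \qquad∎$$

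### 5.4 Proof of Theorem 3

The valuable features will be near-copies of a single direction $\mathbf z$, which has a small but positive partial correlation with $y$. Before considering them, Forward Stepwise resolves many ties among other features by following the noise. These choices bias the sample correlation of $\mathbf z$ just enough to cancel it.

**Construction.** Let $y\sim N(0,1)$, and let $\boldsymbol\xi$ be an independent standard Gaussian vector in a Euclidean space. Each feature has the form $x_j=\langle\mathbf a_j,\boldsymbol\mu y+\boldsymbol\xi\rangle$, and we identify it with $\mathbf a_j$. With $V_S=\operatorname{span}\{\mathbf a_j:j\in S\}$,

$$f(S)=\frac{\mathcal I(S)}{1+\mathcal I(S)},\qquad \mathcal I(S)=\|P_{V_S}\boldsymbol\mu\|^2 .$$

A *gadget* consists of five features in $\mathbb R^4$. In an orthonormal basis $\mathbf c,\mathbf h,\mathbf b_1,\mathbf b_2$, they are

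$$\mathbf c\qquad\text{and}\qquad\boldsymbol\phi_{o,v}=\mathbf h-4\mathbf c+v\,\mathbf b_o\quad(o,v\in\{1,2\}).$$

Its signal is $\mathbf e=\mathbf c+3\mathbf h$. The square roots of the marginal gains in $\|P_V\mathbf e\|^2$ are:

| Already selected | Best next feature | Its root gain | Other root gains |
|---|---|---|---|
| none | $\mathbf c$ | $1$ | $<1/4$ |
| $\mathbf c$ | $\boldsymbol\phi_{1,1}$ or $\boldsymbol\phi_{2,1}$ (a tie) | $3/\sqrt2$ | $3/\sqrt5$ |
| $\mathbf c,\boldsymbol\phi_{o,1}$ | $\boldsymbol\phi_{o,2}$ | $3/\sqrt2$ | $\le\sqrt{3/2}$ |

After these three steps the gadget is *complete*: its selected span is $\operatorname{span}(\mathbf c,\mathbf h,\mathbf b_o)$, which contains $\mathbf e$. Call $\mathbf b_{3-o}$ its *losing direction*.

Put $\boldsymbol\zeta=\mathbf h-3\mathbf c+\alpha(\mathbf b_1+\mathbf b_2)$. We claim that, for a small absolute constant $\alpha\in(0,1]$,

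$$\langle P_V^\perp\boldsymbol\zeta,\mathbf e\rangle\ge0\quad\text{for every span $V$ of gadget features.} \tag{9}$$

The left side vanishes for every $\alpha$ if $V=0$ or $\mathbf e\in V$. In the finitely many other cases, it suffices to check strict positivity at $\alpha=0$. If $\mathbf c\in V$, the value is $3\|P_V^\perp\mathbf h\|^2>0$. Otherwise $V\subseteq\operatorname{span}(\mathbf d,\mathbf b_1,\mathbf b_2)$ with $\mathbf d=\mathbf h-4\mathbf c$. The value is then a positive multiple of $-\langle\boldsymbol\zeta,\mathbf d\rangle\langle\mathbf e,\mathbf d\rangle=13$. This proves (9).

Take $m=\lfloor n/(100k)\rfloor$ orthogonal gadgets, marked by superscripts. Our assumptions give $\log k=o(m)$ and $m\log^2k=o(k)$. Add further orthonormal directions $\mathbf z_0$, $\mathbf n_1,\dots,\mathbf n_k$ and $\mathbf f_1,\dots,\mathbf f_{2Ak}$, and set

$$\mathbf z=\mathbf z_0+m^{-1/2}\sum_i\boldsymbol\zeta^{(i)}.$$

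The features are the gadget features, the *fillers* $\mathbf f_j$, and the *key features* $\mathbf z+k^{-2}\mathbf n_j$. The signal is

$$\boldsymbol\mu=\mu_0\mathbf z_0+\frac1{\sqrt k}\sum_i\mathbf e^{(i)}+\sqrt{\frac{\varepsilon}{2Ak}}\sum_j\mathbf f_j+\sum_j\lambda_j\mathbf n_j,\qquad\mu_0=\alpha\sqrt{\frac m{\pi n}},$$

where $\sum_j\lambda_j=0$, $\sum_j\lambda_j^2=1$ and $\lambda_j^2\le4/k$. The span of the $k$ key features contains $\sum_j\lambda_j\mathbf n_j$, so they achieve $f\ge1/2$.

**The submodularity ratio.** Call a pair $(L,S)$ *$c$-regular* if every $\mathbf v\in V_{L\cup S}$ equals some $\sum_{j\in S}t_j\mathbf a_j$ modulo $V_L$, with

$$c\sum_{j\in S}t_j^2\operatorname{dist}(\mathbf a_j,V_L)^2\le\operatorname{dist}(\mathbf v,V_L)^2 .$$

For such a pair, take $\mathbf v=(P_{V_{L\cup S}}-P_{V_L})\boldsymbol\mu$. Cauchy–Schwarz applied to $\|\mathbf v\|^2=\sum_jt_j\langle P_{V_L}^\perp\mathbf a_j,\boldsymbol\mu\rangle$ shows that $\mathcal I$ satisfies the inequality of Definition 1 with ratio $c$.

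Regularity is preserved by orthogonal direct sums. A linear isomorphism changes $c$ by at most its squared condition number. The map that sends $\mathbf z_0$ to $\mathbf z$ and fixes the other basis vectors has bounded condition number. So we may check each block separately, with $\mathbf z_0$ in place of $\mathbf z$.

- A filler is $1$-regular.
- A gadget is regular with an absolute constant, since it has finitely many pairs.
- The key block is $1$-regular if $S$ contains at most one key feature.
- The key block is $\frac12$-regular if $L$ contains a key feature. Indeed, then $\operatorname{dist}(\mathbf a_j,V_L)^2\le2k^{-4}$, while $\operatorname{dist}(\sum_j t_j\mathbf a_j,V_L)^2\ge k^{-4}\sum_j t_j^2$.

It remains to treat the case where $L$ has no key feature and $S$ has $T\ge2$ of them. Obtain $S'$ from $S$ by deleting all but one of them. Then $(L,S')$ is regular, and

$$\mathcal I(L\cup S)\le\mathcal I(L\cup S')+4T/k+O(k^{-2}).$$

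By (9), $\langle P_{V_L}^\perp\mathbf z,\boldsymbol\mu\rangle\ge\mu_0$. So each key feature has marginal gain at least $(\mu_0-k^{-2})^2/14\ge c/k$ at $L$. These $T$ gains cover the extra terms up to a constant factor.

Hence $\mathcal I$ has ratio at least an absolute constant $\gamma_0\le1$. So does $f$, because an increasing concave $\psi$ with $\psi(0)=0$ satisfies $\sum_j\psi(u_j)\ge\psi(\sum_ju_j)$ and $\psi(\gamma_0u)\ge\gamma_0\psi(u)$.

**The sample objective.** Rotate $\mathbb R^n$ so that the response vector $\mathbf y$ lies along the first axis. Then

$$\mathrm{RSS}(S)=\min_{\mathbf v\in V_S}\ \|\mathbf y\|^2(1-\langle\hat{\boldsymbol\mu},\mathbf v\rangle)^2+\|G\mathbf v\|^2,\qquad\hat{\boldsymbol\mu}=\boldsymbol\mu+\mathbf w.$$

Here $\mathbf w\sim N(0,I/\|\mathbf y\|^2)$ given $\mathbf y$, and $G$ is an independent standard Gaussian matrix with $n-1$ rows. Put $W=G^\top G/(n-1)=I+E$. The RSS is a decreasing function of

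$$\hat{\mathcal I}(V)=\max_{\mathbf v\in V}\ \langle\hat{\boldsymbol\mu},\mathbf v\rangle^2/\mathbf v^\top W\mathbf v,$$

so Forward Stepwise is greedy for $\hat{\mathcal I}$.

Let $\beta_V\in V$ solve $P_VW\beta_V=P_V\hat{\boldsymbol\mu}$. A feature with Euclidean unit residual $\mathbf u\perp V$ has sample root gain

$$\frac{|\langle\mathbf u,\hat{\boldsymbol\mu}\rangle-\mathbf u^\top E\beta_V|}{\operatorname{dist}_W(\mathbf u,V)}. \tag{10}$$

Let $H$ be the span of the gadgets and $\mathbf z_0$, of dimension $4m+1$. By standard Gaussian bounds, the following hold with probability tending to one:

- $\|\mathbf y\|^2=(1+o(1))n$, $\|E\|_{\rm op}=o(1)$ and $\|\mathbf w\|=o(1)$.
- Every coordinate of $\mathbf w$ is $o(k^{-1/2})$, and $\|P_H\mathbf w\|\le\sqrt{5m/n}$.
- $\|P_HEP_H\|_{\rm op}$ and $\max_j\|P_HE\mathbf f_j\|$ are $O(\sqrt{m/n})=O(k^{-1/2})$.

The denominator of (10) is therefore $1+o(1)$. Until a key feature is selected, the numerator for each key feature is within $O(k^{-2})$ of that for $\mathbf z$.

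**First phase: the gadgets.** While only gadget features have been selected, $\|\beta_V\|=O(\sqrt{m/k})=o(1)$. The root gains of gadget features and fillers then equal their values for $\mathcal I$, up to $o(k^{-1/2})$.

Suppose at most one gadget is partly selected. Untouched and complete gadgets contribute zero in (9), so the root gain of $\mathbf z$ is at most

$$\mu_0+\sqrt{5m/n}+o(k^{-1/2})<\tfrac12k^{-1/2}.$$

Fillers have root gain at most $(\frac12+o(1))k^{-1/2}$. By the table, the first $3m$ steps therefore complete the gadgets one at a time. Number them in this order, and let $V_0$ be the resulting span.

At the tie in gadget $i$, the two residuals are $\mathbf u_{i,o}=(\mathbf h^{(i)}+\mathbf b_o^{(i)})/\sqrt2$. The denominator of (10) is $1+O(k^{-1/2})$. Also, $\beta_V$ is within $O(k^{-1/2})$ of $k^{-1/2}\sum_{i'<i}\mathbf e^{(i')}$. The root gain is thus $3/\sqrt{2k}+\langle\mathbf u_{i,o},\mathbf w\rangle+\epsilon_{i,o}$, where

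$$\epsilon_{i,o}=-k^{-1/2}\sum_{i'<i}\mathbf u_{i,o}^\top E\,\mathbf e^{(i')}+O(1/k).$$

For each $o$, the matrix $(\mathbf u_{i,o}^\top E\mathbf e^{(i')})_{i,i'}$ has operator norm $O(\sqrt{m/n})$. Fact 2 holds for every ordering of the gadgets, and gives

$$\sum_{i,o}\epsilon_{i,o}^2=O\Big(\frac mn\cdot\frac{m\log^2m}{k}+\frac m{k^2}\Big)=o(m/n).$$

The losing direction $\mathbf b^{(i)}_-$ satisfies

$$0\le\langle\mathbf b_-^{(i)},\mathbf w\rangle-\min_o\langle\mathbf b_o^{(i)},\mathbf w\rangle\le\sqrt2\,(|\epsilon_{i,1}|+|\epsilon_{i,2}|).$$

The minimum of two independent standard Gaussians has mean $-1/\sqrt\pi$. By Cauchy–Schwarz and the law of large numbers,

$$\sum_i\langle\mathbf b_-^{(i)},\mathbf w\rangle=-(1+o(1))\,\frac m{\sqrt{\pi n}}$$

with probability tending to one. Now $P_{V_0}^\perp\mathbf z=\mathbf z_0+\alpha m^{-1/2}\sum_i\mathbf b_-^{(i)}$. Our choice of $\mu_0$ therefore gives the cancellation

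$$\langle P_{V_0}^\perp\mathbf z,\hat{\boldsymbol\mu}\rangle=o(k^{-1/2}).$$

So at $V_0$, every remaining feature other than a filler has root gain $o(k^{-1/2})$.

**Second phase: the fillers.** Consider an auxiliary run that may select only gadget features for $3m$ steps, and only fillers afterward. With probability tending to one, its first phase is the one just described. We now use $V_0$ for the span it reaches after $3m$ steps, which depends only on $\mathbf w$ and $GP_H$. Condition on these.

Apply to the filler columns of $G$ any orthogonal map of $\mathbb R^{n-1}$ that fixes $GV_0$ pointwise. This preserves their law and the auxiliary run. At each later span $V$, it applies the same map to $G(\beta_V-\beta_{V_0})$, which is orthogonal to $GV_0$ by the normal equations. That vector therefore has a uniformly random direction in $(GV_0)^\perp$. Its norm is $O(\sqrt n)$ on the event above.

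Let $\mathbf u$ be a losing direction or the unit residual of $\mathbf z$. Adding fillers does not change these $m+1$ vectors. Concentration on the sphere and a union bound give

$$|\mathbf u^\top E(\beta_V-\beta_{V_0})|=\frac{|\langle G\mathbf u,G(\beta_V-\beta_{V_0})\rangle|}{n-1}=O\Big(\sqrt{\frac{\log k}n}\Big)=o(k^{-1/2})$$

for all such $\mathbf u$ and all steps, with probability tending to one. So all features other than fillers keep root gain $o(k^{-1/2})$.

During the first $Ak$ steps, the unselected fillers span a space $U$ of dimension at least $Ak$, and

$$\|P_U(\hat{\boldsymbol\mu}-E\beta_V)\|\ge\sqrt{\varepsilon\dim U/(2Ak)}-o(1).$$

Some filler therefore has root gain at least $(1-o(1))\sqrt{\varepsilon/(2Ak)}$. By induction, the true run equals the auxiliary run. Its output satisfies $f\le\mathcal I\le10m/k+\varepsilon/2\le\varepsilon$. ∎

### 5.5 Proof of Theorem 4

The population estimates below are of the kind used in [11]. We include their proofs. Our procedure is invariant under rescaling the variables, so assume $\Theta=I-W$, where $W$ is nonnegative with zero diagonal. By Perron–Frobenius, $\|W\|_{\rm op}<1$. In particular, $d\le\kappa^{-2}$.

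Take a node $i$ as the response. Then $R(S)=[(I-W_{S^c,S^c})^{-1}]_{ii}$ is the total weight of the closed walks at $i$ that avoid $S$. Hence $f$ is a weighted coverage function, and is submodular. Also, $R(S)=1$ if $S$ contains all neighbors of $i$, and $R(S)\ge1+\kappa^2$ otherwise.

Let $j\notin S$ be a neighbor of $i$. The precision matrix of $(x_i,x_j)$ given the variables in $S$ is a Schur complement of $I-W_{S^c,S^c}$. Its diagonal entries lie in $(0,1]$, and its off-diagonal entry is at most $-\kappa$. This gives the first inequality below. Positive definiteness at $S=\emptyset$ gives the second:

$$g(S,j)\ge\kappa^2R(S),\qquad R(\{j\})\le\kappa^{-2}. \tag{11}$$

Split the sample into three parts. For each node, run the following stages, each with failure probability $\delta/(3p)$. We may assume $i$ has a neighbor when analyzing the first two.

*Initialization.* On the first part, choose the single feature $j_0$ with the smallest RSS. Fact 1 with $\theta=1/2$, together with (11), gives $R(\{j_0\})\le3\kappa^{-2}$.

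*Selection.* If $r\ge p-2$, select all nodes other than $i$. Otherwise, project column $j_0$ out of the second part. This loses one sample and leaves independent samples from the centered Gaussian law conditional on $x_{j_0}$. Run Algorithm 1 on them for $r$ steps, with $\eta=1/10$.

Considering $d\ge1/\kappa$ and $d<1/\kappa$ separately shows that $r=O(\kappa^{-2}\log r)$. The stated sample size therefore ensures $\tau\le\kappa$ and $r\tau^2\le1$. While a neighbor is missing, (11) and submodularity show that each step satisfying (5) gains at least

$$\tfrac14\max_jg(S,j)\ge\frac{R(S)-1}{4d}.$$

If a neighbor were missing at the end, we would have $\kappa^2\le3\kappa^{-2}e^{-0.9r/(4d)}$. This contradicts the choice of $r$. So the selected set $\hat S$, including $j_0$, contains every neighbor.

*Pruning.* For $j\in\hat S$, the partial correlation $s(\hat S\setminus\{j\},j)$ is zero if $j$ is not a neighbor, and at least $\kappa$ if it is. Estimate it on the third part, and keep $j$ when the estimate exceeds $\kappa/2$. By (6) with $\theta=1/8$, all these tests are correct once that part has $C'(r+\kappa^{-2})\log(p/\delta)$ samples. A union bound over the nodes completes the proof. ∎

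## 6 Conclusions

Weak submodularity of the population objective is enough for efficient feature selection at nearly the minimax rate. For least squares, this gives statistical content to the proposal of [7] that it is a sharper condition than RSC. The algorithm has to change, since Forward Stepwise Regression can need quadratically many samples under this condition.

Two questions remain open. We do not know whether the factor $\Lambda$ can be removed. We have also not established chain accuracy for general likelihoods, such as the logistic loss. Lemma 1 would apply unchanged to any score estimator with that property.
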